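# Weighted Integer Multicommodity Flow in a Tree: An Approximation Ratio Below 2

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study unit-demand requests with arbitrary nonnegative profits in an undirected tree with arbitrary integer edge capacities. The task is to accept a most profitable set of requests that respects the capacities. Chekuri, Mydlarz and Shepherd gave a 4-approximation algorithm, and Harb recently lowered the ratio to 5/2. We give a randomized polynomial-time algorithm whose expected profit is at least $\mathrm{OPT}/(2-10^{-5})$, where OPT is the integer optimum. The algorithm returns the best of three solutions, which come from a dynamic program, a matching relaxation and a configuration relaxation. It gives no new bound on the integrality gap of the natural linear program, and the exponent of its running time is a very large constant.

**Keywords:** integer multicommodity flow, tree, path packing, configuration LP, approximation algorithm.

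## 1 Introduction

Let $T=(V,E,u)$ be an undirected tree with integer edge capacities, and let $F$ be a finite family of *requests*. A request $f$ is a path in $T$ with a nonnegative rational profit $w_f$. We write $F(e)$ for the set of requests that use the edge $e$. The *load* of $S\subseteq F$ on $e$ is $|S\cap F(e)|$, and $S$ is *routable* if no load exceeds the capacity. The *maximum profit integer multicommodity flow problem* asks for a routable set $S$ maximizing $w(S)$. We denote the maximum by OPT. The natural relaxation is

$$\max\{wx:\ x(F(e))\le u_e\ \ \forall e\in E,\quad 0\le x\le 1\}.\tag{LP}$$

The problem is polynomially solvable on paths and on stars (see [3]). For general trees the main earlier results are as follows.

(1) *Unit profits:* Garg, Vazirani and Yannakakis [7] proved APX-hardness and gave a 2-approximation.

(2) *Half-integral solutions:* Cheriyan, Jordán and Ravi [5] round a half-integral solution of (LP) within a factor of $3/2$. They conjecture that $3/2$ is the integrality gap.

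(3) *Large capacities:* Könemann, Parekh and Pritchard [11] obtain the ratio $1+O(1/\mu)$ when all capacities are at least $\mu$.

(4) *Arbitrary profits and capacities:* The main theorem of Chekuri, Mydlarz and Shepherd [3] rounds any solution of (LP) within a factor of 4. Harb [10] improved the factor to $5/2$, which is the best published ratio that we know of.

**Contribution of this paper:** We bring the approximation ratio in setting (4) below 2.

**Theorem 1.1** *There is a randomized polynomial-time algorithm that, given unit-demand requests with nonnegative profits in an undirected tree with integer edge capacities, always returns a routable set and has expected profit at least $\mathrm{OPT}/(2-10^{-5})$.*

The theorems of [3, 10] bound both an approximation ratio and the integrality gap of (LP). Theorem 1.1 improves only the first of these.

Here is the idea. Deleting the edges of small capacity splits the tree into *hubs*. In each hub we call the most profitable requests *heavy* and the others *light* (Section 2). Heavy requests alone can be packed optimally by dynamic programming. Light requests alone can be packed almost optimally by matching techniques (Section 3). This gives a ratio close to 2, and the difficult case is an optimum divided evenly between the two kinds.

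For that case we sample a heavy solution together with compatible *halves* of light requests (Section 4). We then give up a random fraction $\gamma$ of the subtrees hanging from the hubs, and use them to complete halves that were sampled elsewhere. This costs about $\gamma$ of the heavy profit. A light request has two ends, so before conflicts inside the hubs are resolved it earns about $2(1-\exp(-1))\gamma>\gamma$ of the light profit.

Several ingredients are borrowed.

- Dynamic programming over families with few paths through each node was used for tree augmentation by Traub and Zenklusen [12].
- Independent sampling of subtrees with consistent marginals appears in the work of Grandoni, Kalaitzis and Zenklusen [8].
- Section 3 combines pairing of paths, as in [5], with merging along short alternating paths, as in Chekuri, Vondrák and Zenklusen [4].
- Repairing a random solution from the root downwards follows [1] and [3, Section 2.1].
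- Lemma 4.3 adapts the Poisson argument of Calinescu, Chekuri, Pál and Vondrák [2].

We also use the following two theorems.

**Theorem 1.2 ([3])** *Every feasible solution $x$ of (LP) satisfies $wx\le 4\,\mathrm{OPT}$.*

**Theorem 1.3 ([11]; see also [10, Theorem 2.1])** *Suppose that all paths are nonempty and all capacities are positive integers. Given a feasible solution $x$ of (LP), one can find in polynomial time a set of requests with profit at least $wx$ and load at most $u_e+2$ on every edge $e$.*

## 2 Hubs, Heavy Requests and Light Requests

We fix the constants

$$U=10^{50},\qquad M=U^3,\qquad \eta=10^{-8},\qquad \gamma=10^{-4}.$$

We may assume that all profits and capacities are positive. Root $T$ at any node. Then extend each request at both ends to new private leaves, joined by edges of capacity 1. This does not change the routable sets.

The *top* of a request is its node nearest the root. It divides the request into two nonempty *halves*. We use the following fact twice.

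*Chain property.* Order the requests by nondecreasing depth of their tops. For an edge $h$ of a request $f$, let $Q_h$ be the set of requests that precede $f$ and use $h$. As $h$ ranges over one half of $f$, the sets $Q_h$ form a chain under inclusion. Indeed, a member of $Q_h$ also uses every edge of that half above $h$.

An edge is *low* if its capacity is at most $U$, and *high* otherwise. A *hub* is a component of $T$ after the low edges are deleted. It may be a single node. The hubs form a rooted tree. Each hub $K$ other than the root hub has a low *parent edge* $e_K$, and the other low edges incident to $K$ are its *child edges*.

Let $F_K$ be the set of requests whose top lies in $K$. A request of $F_K$ uses exactly two child edges of $K$, which we call its child edges. Any other request that meets $K$ belongs to a proper ancestor of $K$, uses $e_K$, and uses at most one child edge of $K$.

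### 2.1 Pruning

Suppose that for every hub $K$ we have a feasible solution $x^K$ of (LP) supported on $F_K$. *Pruning with parameter* $\xi\in(0,1]$ constructs vectors $y^K$ from the root downwards. A child edge of $K$ is *open* if the vectors $y^L$ of the proper ancestors $L$ of $K$ put total load less than $\xi$ on it. We set $y^K_f=x^K_f$ if both child edges of $f$ are open, and $y^K_f=0$ otherwise.

**Lemma 2.1** *The load of $\sum_K y^K$ on each low edge $e$ is less than $u_e+\xi$. Moreover, $x^K(F)-y^K(F)\le U(U+1)/\xi$ for every hub $K$.*

**Proof:** Suppose that the load on $e$ is positive, and let $K$ be the lowest hub for which $y^K$ uses $e$. The child edge of $K$ at or above $e$ is open. All other flow through $e$ comes from proper ancestors of $K$ and crosses that child edge, so it totals less than $\xi$. This proves the first claim.

It follows that less than $U+1$ units of flow from proper ancestors enter any hub. So at most $(U+1)/\xi$ of its child edges fail to be open. Each of them carries at most $U$ units of the hub's own flow. ■

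### 2.2 Profit thresholds

Let $\omega_K$ be the largest profit $\tau$ such that some feasible $x$ supported on $\{f\in F_K:w_f\ge\tau\}$ has $x(F)\ge M$. If there is no such profit, put $\omega_K=0$. These numbers can be computed by linear programming. A request $f\in F_K$ is *heavy* if $w_f>\omega_K$, and *light* otherwise. By the choice of $\omega_K$, a routable set contains fewer than $M$ heavy requests of $F_K$.

**Lemma 2.2** *If all the vectors $x^K$ are supported on light requests, then pruning with $\xi\ge10^{-3}$ loses total profit at most $\eta\,\mathrm{OPT}$.*

**Proof:** We first bound $\sum_K\omega_K$. For each hub with $\omega_K>0$, take a vector witnessing the definition of $\omega_K$. For the other hubs take the zero vector. Prune these vectors with parameter 1. By Lemma 2.1, each witness keeps at least $M-U(U+1)\ge M/2$ units.

The sum of the pruned vectors has load less than $u_e+1\le2u_e$ on a low edge $e$. On a high edge $h$ its load is at most $u_h+U+1\le 2u_h$. Half of the sum is therefore feasible, and it has profit at least $\frac M4\sum_K\omega_K$. Theorem 1.2 gives $\sum_K\omega_K\le16\,\mathrm{OPT}/M$.

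By Lemma 2.1, the loss in the statement is at most $10^3U(U+1)\sum_K\omega_K\le\eta\,\mathrm{OPT}$. ■

### 2.3 A dynamic program

Fix an optimal solution $O$, and let $O_0$ be its set of heavy requests. A request of $O$ is *reserved at* $K$ if it uses $e_K$ or lies in $O_0\cap F_K$. At most $U+M$ requests are reserved at $K$.

We divide the light requests of $O$ into two sets. A light request $f\in O\cap F_K$ belongs to $O_1$ if it shares an edge of capacity at most $2U+M$ with a request reserved at $K$. Otherwise it belongs to $O_2$. The partition $O=O_0\cup O_1\cup O_2$ is used only in the analysis.

**Theorem 2.3** *In polynomial time we can find a routable set of profit $W_1\ge w(O_0)+w(O_1)$.*

**Proof:** We claim that every node $v$ lies on at most $\Delta=(U+M)(1+2(2U+M))$ requests of $O_0\cup O_1$. Let $K$ be the hub containing $v$. Each such request is reserved at $K$ or lies in $O_1\cap F_K$.

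Call an edge *small* if its capacity is at most $2U+M$. Consider a request $g$ reserved at $K$, and let $v'$ be its node nearest to $v$. A path that contains $v$ and a small edge of $g$ must contain the first small edge of $g$ on one of the two sides of $v'$. So $O$ has at most $2(2U+M)$ such paths. Summing over $g$ proves the claim.

A most profitable routable set with at most $\Delta$ requests through each node can be found by dynamic programming. A table entry at $v$ specifies a routable set of at most $\Delta$ requests through $v$. Entries at adjacent nodes must agree on the requests using the edge between them, and each profit is counted at the top of its request. There are $|F|^{O(\Delta)}$ entries per node. ■

## 3 Light Requests: Rounding a Matching Relaxation

In this section we prove the following.

**Theorem 3.1** *In randomized polynomial time we can find a routable set of expected profit $W_2\ge w(O_1)+w(O_2)-3\eta\,\mathrm{OPT}$.*

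Call a set $R$ of light requests *admissible* if, for every hub $K$, the set $R\cap F_K$ respects all low capacities. The next lemma halves a list of admissible sets while keeping its average load on the high edges feasible. Occurrences of a request in different sets of the list are treated as distinct *copies*.

**Lemma 3.2** *Suppose that $2m$ admissible sets have total load at most $2mu_h$ on every high edge $h$, and put $\rho=3(mU)^{-1/5}$. In randomized polynomial time we can form, from their copies, $m$ admissible sets with total load at most $mu_h$ on every high edge $h$. Each copy is kept with probability at least $(1-2\rho)/2$.*

**Proof:** Group the sets in pairs. For each pair $R,R'$, each hub $K$ and each child edge $e$ of $K$, we build a matching on the copies in $R\cup R'$ that come from $F_K\cap F(e)$. Process the edges $h$ at or below $e$ from the bottom up. At $h$, match unmatched copies of $R$ that use $h$ with unmatched copies of $R'$ that use $h$, until one side is exhausted.

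Just after this step, the number of matched pairs using $h$ plus the number of unmatched copies using $h$ equals the larger of the loads of $R\cap F_K$ and $R'\cap F_K$ on $h$. Hence every subset of $R\cup R'$ that contains no matched pair is admissible. The private leaves ensure that it has at most one copy of each request.

The union of all the matchings is a multigraph of maximum degree 2, and each of its edges joins the two sets of a pair. Discard every copy independently with probability $\rho$. In each remaining component, choose one of the two sets by an independent fair coin, and let the copies from that set *survive*. The survivors form $m$ admissible sets, and each copy survives with probability $(1-\rho)/2$.

Order all copies by the depth of their tops. Delete a survivor $f$ if, for some high edge $h$ of $f$, at least $mu_h$ earlier survivors use $h$. This enforces the required loads. It remains to show that a survivor is deleted with probability at most $\rho$.

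Condition on the survival of $f$. This says that $f$ is not discarded and fixes the coin of its component. All other random choices keep their distribution. Let $Q$ be a set of $n$ copies other than $f$, and let $X$ be the number of survivors in $Q$. Then

$$X=N/2+\sum_C\sigma_C\,\alpha_C .$$

Here $N$ counts the undiscarded copies in $Q$, the sum is over components, and $\sigma_C=\pm1$ is the coin of $C$. The number $\alpha_C$ is half the difference between the numbers of copies of $C\cap Q$ on the two sides.

The component of any given copy has expected size at most $1+2/\rho\le3/\rho$. Indeed, in either direction we expect to pass at most $(1-\rho)/\rho$ copies other than $f$ before reaching a discarded one. Only one coin is fixed, so

$$\mathbb E\Big(\sum_C\sigma_C\alpha_C\Big)^2=\mathbb E\sum_C\alpha_C^2\le\frac14\,\mathbb E\sum_C|C\cap Q|^2\le\frac{3n}{4\rho}.$$

Also, $N/2$ has mean $\mu=(1-\rho)n/2$ and variance at most $n/16$. Therefore

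$$\mathbb E(X-\mu)^2\le \frac n8+\frac{3n}{2\rho}\le \frac{2n}{\rho}.$$

Put $t_j=mU(1+\rho/2)^j$ for $j\ge0$. On one half of $f$, consider the high edges $h$ with $t_j\le mu_h<t_{j+1}$, if there are any. By the chain property, one of their sets $Q_h$ of earlier copies contains all the others. Take this set as $Q$. Then $n\le2t_{j+1}\le3t_j$ and $\mu\le(1-\rho/2)t_j$. These edges can cause the deletion of $f$ only if $X\ge t_j$, and

$$\Pr[X\ge t_j]\le\frac{6t_j/\rho}{(\rho t_j/2)^2}=\frac{24}{\rho^3t_j}.$$

We have $\sum_j1/t_j\le3/(\rho mU)$. Summing over $j$ and over both halves, the probability of deletion is at most $144/(\rho^4mU)\le\rho$. ■

**Proof of Theorem 3.1:** A linear function can be maximized over the admissible sets in polynomial time. To see this, treat each hub $K$ separately. Contract the high edges and root the tree at $K$, so that all requests of $F_K$ pass through the root. Take a 0/1 variable for each light request of $F_K$ and an integer load variable in $[0,u_e]$ for each edge. Impose flow conservation at each node other than the root. Every variable occurs in at most two equations, with coefficients $\pm1$. This is a bidirected flow problem, which is polynomially solvable [6].

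By the equivalence of optimization and separation [9], we can maximize $wx$ over the convex hull of the admissible sets subject to the capacities of the high edges. We can also write the optimum as a convex combination of at most $|F|+1$ admissible sets $R_i$, with coefficients $\lambda_i$. Its value is at least $w(O_1)+w(O_2)$.

Let $N_0$ be the least power of two that is at least $|F|(|F|+1)/\eta$. List each $R_i$ exactly $\lfloor N_0\lambda_i\rfloor$ times, and pad the list to length $N_0$ with empty sets. Since $w(R_i)\le|F|\cdot\mathrm{OPT}$, this lowers the average profit by at most $\eta\,\mathrm{OPT}$.

Apply Lemma 3.2 repeatedly until one set remains. The expected average profit is multiplied by at least

$$1-6U^{-1/5}\sum_{i\ge0}2^{-i/5}\ \ge\ 1-47\,U^{-1/5}\ \ge\ 1-\eta .$$

The remaining set $R$ is admissible and respects the high capacities. Finally, prune the sets $R\cap F_K$ with $\xi=1$. Loads are integers, so by Lemma 2.1 the result is routable. By Lemma 2.2, pruning loses at most $\eta\,\mathrm{OPT}$. ■

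## 4 Combining Heavy and Light Requests

Put $a=1-1.001\gamma$ and $b=1.12\gamma$. What matters about these numbers is that $a+b>1$.

**Theorem 4.1** *In randomized polynomial time we can find a routable set of expected profit $W_3\ge a\,w(O_0)+b\,w(O_2)-\eta\,\mathrm{OPT}$.*

### 4.1 A configuration relaxation

A *state* of a hub $K$ is a routable set $S\subseteq F(e_K)$, so $|S|\le U$. The only state of the root hub is $\emptyset$. A *decision* for $(K,S)$ has two parts.

The first part is a set $H\subseteq F_K$ of heavy requests such that $S\cup H$ is routable. For an edge $h$ of $K$, let $r_h=u_h-|(S\cup H)\cap F(h)|$ be the residual capacity. A light request $f\in F_K$ is *eligible* if $S\cup H$ uses neither child edge of $f$, and $r_h\ge U$ for every edge $h$ of $K$ on $f$.

The second part gives, for every child edge $e$ of $K$, the distribution of a random routable set $A_e\subseteq F(e)$ of eligible requests. We impose two conditions.

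1. For distinct child edges $d$ and $e$, the sets $A_d\cap F(e)$ and $A_e\cap F(d)$ have the same distribution. In particular, $x_f=\Pr[f\in A_e]$ is the same for both child edges $e$ of $f$.
2. For every edge $h$ of $K$, we have $x(F(h))\le r_h$.

The vector $x$, extended by zeros, is feasible for (LP). The hub $K_e$ below a child edge $e$ receives the state

$$S_e=\big((S\cup H)\cap F(e)\big)\cup A_e .$$

One of the two terms is empty, so $S_e$ is routable. From the leaves upwards, define

$$\Phi(K,S)=\max\Big\{a\,w(H)+b\,wx+\sum_e\mathbb E\,\Phi(K_e,S_e)\Big\},$$

where the maximum is over all decisions for $(K,S)$. Let $\Phi^*$ be the value at the root hub.

Since $|S|\le U$, $|A_e|\le U$ and $|H|<M$, there are polynomially many choices for each of these sets. For fixed $S$ and $H$, the maximization is a linear program of polynomial size in the probabilities. We fix an optimal decision for each $(K,S)$ that is a vertex of its linear program. The constraints do not involve $\Phi$, and only polynomially many vertices are chosen. Hence all values of $\Phi$ have a common denominator of polynomial length, and the whole computation takes polynomial time.

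We claim that

$$\Phi^*\ge a\,w(O_0)+b\,w(O_2).\tag{1}$$

At each hub $K$, take the state $S=(O_0\cup O_2)\cap F(e_K)$, the set $H=O_0\cap F_K$, and the deterministic sets $A_e=O_2\cap F_K\cap F(e)$. These choices are consistent from hub to hub and satisfy both conditions, so only eligibility needs checking.

All requests of $S\cup H$ are reserved at $K$. A child edge has capacity at most $U$. An edge $h$ of $K$ with $r_h<U$ is used by $S\cup H$, because $u_h>U$, and it has capacity at most $2U+M$. So an ineligible light request of $O\cap F_K$ belongs to $O_1$. This proves (1).

### 4.2 The rounding algorithm

1. *Sample.* Going down from the root, apply the chosen decision at each hub and draw its sets $A_e$ independently. Write $S_K$, $H_K$ and $x^K$ for the resulting state, heavy set and vector at $K$.
2. *Prune.* Prune the vectors $x^K$ with $\xi=10^{-3}$. This gives the vectors $y^K$ and the open edges.
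3. *Offer.* Let $e$ be an open child edge of $K$. The requests *offered* to $e$ are those in the sets $A_d\cap F(e)$, where $d$ ranges over the other open child edges of $K$. Let $G_e$ be a most profitable set of offered requests that respects the capacities at and below $e$. These constraints define a laminar matroid, so the greedy algorithm finds $G_e$. Put $G_e=\emptyset$ if $e$ is not open.
4. *Mark.* Mark each low edge independently with probability $\gamma$. A request $f\in G_e$ is a *candidate* if $e$ is marked and the other child edge of $f$ is not. The edges of $f$ at and below $e$ form its *guest part*. Let $C_K$ be the set of candidates in $F_K$.
5. *Trim.* By Lemma 4.4 below, choose $D_K\subseteq C_K$ with load at most $r_h$ on each edge $h$ of $K$.
6. *Output.* A hub $K$ is *spoiled* if $e_K$ lies in the guest part of some candidate. Return the union of $H_K\cup D_K$ over the hubs that are not spoiled.

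The states of $K$ and its ancestors determine $y^K$. They also determine which child edges of these hubs are open.

**Lemma 4.2** *The output is routable.*

**Proof:** We start with an observation. If an output request uses $e_K$, and $e_K$ is not in its guest part, then the request lies in $S_K$. Indeed, at its own hub it belongs to $H$ or to the set $A_d$ of the child edge $d$ leading to $K$, and the states pass it down.

Consider an edge $h$. Suppose first that $h$ is in the guest part of an output request. Let $L$ be the hub of that request, and let $e$ be its marked child edge. We show that every output request using $h$ lies in $G_e$, which respects $u_h$.

- If a hub below $e$ contains the top of a request using $h$, then its parent edge lies between $e$ and $h$. So that hub is spoiled.
- An output request from a proper ancestor of $L$ that uses $h$ also uses $e_L$ and $e$. Since $L$ is not spoiled, it lies in $S_L$. This is impossible, because $S_L\cup H_L$ avoids $e$ by eligibility.
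- No request of $H_L$ uses $e$. Every candidate of $L$ that uses $e$ lies in $G_e$, because $e$ is marked.

Now suppose that $h$ is in the guest part of no output request. Let $K$ be the hub of which $h$ is an edge or a child edge. By the observation, the output requests using $h$ lie in $S_K\cup H_K\cup D_K$. If $h$ is an edge of $K$, Step 5 bounds their number by $u_h$. If $h$ is a child edge, those in $D_K$ lie in $A_h$. So all of them lie in the routable state passed through $h$. ■

### 4.3 The expected profit

In the next two lemmas we fix a hub $K$ and condition on the states of $K$ and its ancestors. We write $x$ and $y$ for $x^K$ and $y^K$.

**Lemma 4.3** *Every open child edge $e$ of $K$ satisfies $\mathbb E\,w(G_e)\ge0.632\sum_{f\in F(e)}w_fy_f$.*

**Proof:** For $X\subseteq F_K\cap F(e)$, let $\varphi(X)$ be the largest profit of a subset of $X$ that respects the capacities at and below $e$. This is the weighted rank function of a matroid, so it is monotone and submodular.

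For the other open child edges $d$, put $B_d=A_d\cap F(e)$ and $B'_d=A_e\cap F(d)$. The sets $B_d$ are independent, and $w(G_e)=\varphi(\bigcup_dB_d)$. The union of the sets $B'_d$ is routable, so

$$W:=\mathbb E\,\varphi\Big(\bigcup_dB'_d\Big)=\sum_{f\in F(e)}w_fy_f .$$

Each $B_d$ has the same distribution as $B'_d$. By submodularity and monotonicity, every fixed set $X$ therefore satisfies

$$\sum_d\mathbb E\big[\varphi(X\cup B_d)-\varphi(X)\big]\ge W-\varphi(X).$$

For each $d$, let independent samples of $B_d$ arrive in a Poisson process of rate 1. Let $\psi(t)$ be the expected value of $\varphi$ on the union of all samples that have arrived by time $t$. The last inequality gives $\psi'\ge W-\psi$. Hence $\psi(1)\ge(1-\exp(-1))W\ge0.632\,W$.

With all other samples fixed, the expected value of $\varphi$ is a concave function of the number of samples of $B_d$, again by submodularity. By Jensen's inequality, replacing a Poisson number of samples of mean 1 by exactly one sample does not decrease the expectation. Doing this for each $d$ in turn gives $\mathbb E\,w(G_e)\ge\psi(1)$. ■

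**Lemma 4.4** *Step 5 can be carried out in polynomial time so that $\mathbb E\,w(D_K)\ge1.123\,\gamma\,wy$.*

**Proof:** The marks are independent of the sets $G_e$, and each request has two child edges. So Lemma 4.3 gives

$$\mathbb E\,w(C_K)\ge2\gamma(1-\gamma)\cdot0.632\,wy.\tag{2}$$

Order $F_K$ by the depth of the tops. Let $f$ be an eligible request and $e$ one of its child edges. For an edge $h$ of $K$ on $f$, let $Q_h$ be the set of eligible requests that precede $f$ and use $h$. Define

$$X_e(Q)=\sum_{e'\ne e,\ e'\text{ marked}}|G_{e'}\cap Q|,\qquad \delta(f,e)=\max_h\frac{X_e(Q_h)}{r_h}.$$

The sum is over child edges of $K$, and $\delta(f,e)=0$ if $f$ uses no edge of $K$. Give a candidate $f$ with marked child edge $e$ the value $z_f=\max\{0,1-\delta(f,e)\}$.

*The vector $z$ respects the residual capacities.* Fix an edge $h$ of $K$ on which $z$ has positive load. Let $f$ be the last candidate using $h$ with $z_f>0$, and let $e$ be its marked child edge. Divide the candidates using $h$, up to and including $f$, into two classes: $p$ of them lie in $G_e$ and $q$ do not. Then $p\le U\le r_h$, and $q<r_h$ because $z_f>0$.

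Each of these candidates $g$ has $z_g\le1-n_g/r_h$, where $n_g$ counts the members of the opposite class that precede $g$. The numbers $n_g$ sum to $pq$. So the load of $z$ on $h$ is at most

$$p+q-\frac{pq}{r_h}=r_h-\frac{(r_h-p)(r_h-q)}{r_h}\le r_h .$$

Every edge $h$ of $K$ used by a candidate has $r_h\ge U$, so $(1-2/U)z$ has load at most $r_h-2$ on it. Apply Theorem 1.3 to this vector, with capacity $r_h-2$ on these edges and $|F|$ on all others. We obtain a set $D_K\subseteq C_K$ with the required loads and $w(D_K)\ge(1-2/U)\,wz$.

*The vector $z$ loses little profit.* Fix $f$ with $y_f>0$ and with child edges $d$ and $e$. It can be a candidate with marked edge $e$ only if $f\in A_d$ and $e$ is marked. This event has probability $\gamma y_f$, and we condition on it. The other marks and the sets $A_{d'}$ with $d'\ne d$ keep their independent distributions.

Put $s_j=2^jU$ for $j\ge0$. On one half of $f$, consider the edges $h$ of $K$ with $s_j\le r_h<2s_j$, if there are any. By the chain property, one of their sets $Q_h$ contains all the others. Call it $Q$. Then $x(Q)\le2s_j$. Let

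$$Y=\sum_{e'\ne e}|G_{e'}\cap Q|,\qquad Y'=\sum_{d'\ne d}|A_{d'}\cap Q| .$$

Every member of $G_{e'}$ was drawn at its other child edge, so $Y\le U+Y'$. The terms of $Y'$ are independent and lie in $[0,U]$. Hence $\mathbb EY'\le2x(Q)\le4s_j$ and $\operatorname{Var}Y'\le4Us_j$.

Put $Z=X_e(Q)-\gamma Y$. Given all the sets $A_{d'}$, including $A_d$, the variable $Z$ has mean zero and variance at most $\gamma UY$. So $Z$ is uncorrelated with $Y'$, and $\mathbb EZ^2\le5\gamma Us_j$. With $N_j=\gamma(Y'-\mathbb EY')+Z$ we obtain

$$X_e(Q)\le5\gamma s_j+N_j,\qquad \mathbb EN_j^2\le(4\gamma^2+5\gamma)Us_j\le6\gamma Us_j .$$

The maximum of $X_e(Q_h)/r_h$ over this half of $f$ therefore has expectation at most

$$5\gamma+\Big(\sum_j\frac{\mathbb EN_j^2}{s_j^2}\Big)^{1/2}\le5\gamma+\sqrt{12\gamma}.$$

Counting both halves, the conditional expectation of $\delta(f,e)$ is at most $10\gamma+2\sqrt{12\gamma}\le0.0703$.

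Now sum over $f$ and over the two choices of $e$, and use (2):

$$\mathbb E\,w(D_K)\ge\Big(1-\frac2U\Big)\,2\gamma\,\big(0.632(1-\gamma)-0.0703\big)\,wy\ge1.123\,\gamma\,wy .$$

This proves the lemma. ■

A hub may have many ancestors. The pruning in Step 2 ensures that, despite this, it is spoiled with probability at most slightly more than $\gamma$.

**Lemma 4.5** *Condition on the states of $K$ and its ancestors, on the sets $A_e$ drawn at $K$, and on the marks of the child edges of $K$. Then $K$ is spoiled with probability at most $1.001\gamma$.*

**Proof:** The guest part of a candidate begins at an open edge. So we may assume that the path from the root to $K$ has an open edge. Let $e^*$ be the lowest one, and let $K^*$ be the hub of which it is a child edge. If $K$ is spoiled, then either $e^*$ is marked, or $e^*$ lies in the guest part of a candidate from a proper ancestor $L$ of $K^*$. The first event has probability $\gamma$.

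For the second event, take $f\in F_L\cap F(e^*)$ with both child edges open. Let $e$ be its child edge leading to $K$, and let $d$ be the other one. The event requires, for some such $f$, that $e$ be marked and $f\in A_d$.

Given the state of $L$, the set $A_d$ is independent of $A_e$ and of all draws below $e$. Hence the conditioning affects neither $A_d$ nor the mark of $e$, and the probability for $f$ is $\gamma y^L_f$. Since $e^*$ is open, these probabilities sum, over all $L$ and $f$, to less than $10^{-3}\gamma$. ■

**Proof of Theorem 4.1:** The output is routable by Lemma 4.2. The information conditioned on in Lemma 4.5 determines $H_K$ and $D_K$. Using that lemma, Lemma 4.4 and $1.123\,a\gamma\ge b$, we get

$$W_3\ \ge\ a\sum_K\mathbb E\big[w(H_K)+w(D_K)\big]\ \ge\ \mathbb E\sum_K\big(a\,w(H_K)+b\,wy^K\big).$$

By the definition of $\Phi$, we have $\Phi^*=\mathbb E\sum_K(a\,w(H_K)+b\,wx^K)$. By Lemma 2.2, replacing the vectors $x^K$ by $y^K$ loses at most $\eta\,\mathrm{OPT}$ in every outcome. Now apply (1). ■

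**Proof of Theorem 1.1:** Run the algorithms of Theorems 2.3, 3.1 and 4.1, and return the most profitable of the three sets. The three guarantees give

$$bW_1+aW_2+W_3\ \ge\ (a+b)\big(w(O_0)+w(O_1)+w(O_2)\big)-4\eta\,\mathrm{OPT}.$$

The best of three values is at least any weighted average of them, and $a+b=1.0000119$. So the expected profit is at least

$$\frac{a+b-4\eta}{a+b+1}\,\mathrm{OPT}=\frac{1.00001186}{2.0000119}\,\mathrm{OPT}\ \ge\ \frac{\mathrm{OPT}}{2-10^{-5}} .$$

This completes the proof. ■

## 5 Conclusions

The gain over 2 is small mainly because of Lemma 4.4. A set $G_e$ can be as large as the residual capacity of a nearby high edge, so we must mark very few edges. A better treatment of these conflicts would give a better ratio. It would also be desirable to have a deterministic algorithm, or one with a moderate running time.

Our analysis compares against an integral optimum in all three algorithms. It therefore does not show that the integrality gap of (LP) is below 2, and the $3/2$ conjecture of [5] remains open. For the same reason, Theorem 1.1 cannot be used directly in the reduction of [3] from general demands to unit demands, which needs a guarantee relative to (LP).
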